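# The Approximability of Welfare under Proportional Representation in Temporal Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal voting, $n$ voters select one candidate in each of $\ell$ rounds. Teh (2026) showed that proportional representation can cost a factor of $\Omega(\sqrt n)$ in utilitarian welfare, and that finding the best proportional outcome is APX-hard. We determine how well this outcome can be approximated when ballots are nonempty and $\ell\ge n$. The standard axioms have three different approximability exponents: $0$ for justified representation (JR), $1/3$ for proportional JR (PJR), and $1/2$ for extended JR (EJR) and EJR+. Our main result is a polynomial-time $O(n^{1/3})$-approximation for PJR, which is optimal up to a polylogarithmic factor under the randomized Exponential Time Hypothesis. This ratio is polynomially smaller than the worst-case price of the axiom. It improves to $O(1)$ for static preferences, and to an optimal $O(\Delta)$ when ballots contain at most $\Delta$ candidates. In contrast, the problems for EJR and EJR+ are NP-hard to approximate within $n^{1/2-\varepsilon}$ for static preferences, and within any constant for $\Delta=1$.

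## 1 Introduction

A platform that features one creator per day, or an association that funds one project per month, makes a sequence of decisions for the same population. Always choosing the most popular option maximizes total approval, but may leave large groups with nothing. The *temporal voting* model addresses this with axioms that entitle each group to a share of the decisions, depending on its size and on how often its members agree [Bulteau et al., 2021; Chandak et al., 2024; Phillips et al., 2025]. In increasing order of strength, they are JR, PJR, EJR and EJR+.

Teh [2026a] asked how much welfare these axioms cost, and whether a proportional outcome of high welfare can be computed. On the first question, he showed that PJR, EJR and EJR+ can cost a factor of $\Omega(\sqrt n)$ whenever $\ell$ is a multiple of $n$, and that JR can do so when $\ell=n$. On the second, he proved APX-hardness for instances with $\ell<n$, and gave exact algorithms for small parameter values. This left the achievable approximation ratio open, in particular for the setting $\ell\ge n$ of his price bounds.

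For a designer who has already committed to an axiom, the relevant benchmark is the best outcome *that satisfies it*. In multiwinner voting, this lower benchmark does not help: the price of JR for committees of size $k$ is $\Theta(\sqrt k)$, and approximating the best JR committee within $k^{1/2-\varepsilon}$ is NP-hard [Elkind et al., 2024a]. The temporal problem looks harder still, since the axioms from JR to EJR are all coNP-hard to verify in general elections [Elkind et al., 2025].

We therefore ask: (1) Can an efficient rule approximate the best proportional outcome within a factor much smaller than the price of proportionality? (2) Does the answer depend on the axiom?

### 1.1 Our Contributions

The answer to both questions is yes. Table 1 summarizes our results.

| Axiom | General preferences | Static preferences | At most $\Delta$ approvals per ballot |
|---|---|---|---|
| JR | $6$ | $6$ | $6$ |
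| PJR | $O(n^{1/3})$; hard within $n^{1/3}/\log^8 n$ (†) | $O(1)$ | $O(\Delta)$; hard within $\Omega(\Delta)$ |
| EJR, EJR+ | $2\sqrt n$; hard within $n^{1/2-\varepsilon}$ | $2\sqrt n$; hard within $n^{1/2-\varepsilon}$ | hard within any constant, even for $\Delta=1$ |

*Table 1: Polynomial-time approximation ratios for elections with nonempty ballots and $\ell\ge n$. The bound (†) assumes the randomized Exponential Time Hypothesis. The other lower bounds assume $\mathrm P\ne\mathrm{NP}$.*

Section 3 gives the algorithms. They are deterministic and satisfy the axioms exactly. The central result reduces welfare maximization under PJR to estimating one quantity, the *discord* of a set of voters. Discord measures how far the set is from agreeing in every round.

Section 4 gives a converse reduction, from estimating discord to maximizing welfare. It shows that the ratio $O(n^{1/3})$ is optimal up to a polylogarithmic factor, and that $O(\Delta)$ is optimal up to a constant. We then show that none of the three guarantees for PJR extends to EJR or EJR+.

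Thus, although PJR and EJR share the same $\Omega(\sqrt n)$ lower bound on their price, they are far apart computationally.

### 1.2 Related Work

**Temporal voting.** The axioms originate in multiwinner voting [Aziz et al., 2017; Sánchez-Fernández et al., 2017; Brill and Peters, 2023]. Their temporal versions can be satisfied in polynomial time [Chandak et al., 2024; Phillips et al., 2025], as can full justified representation [Teh, 2026b]. Elkind et al. [2024b] study welfare under an individual proportionality axiom. The price bounds of Teh [2026a] yield approximation ratios of $n$ for all four axioms and $\ell/(\ell-n+2\sqrt n-1)$ for JR. The latter is about $\sqrt n/2$ at $\ell=n$.

**Welfare under proportionality in multiwinner voting.** Bredereck et al. [2019] proved that maximizing welfare under JR is NP-hard. The closest work to ours is the tight $k^{1/2-\varepsilon}$ inapproximability bound of Elkind et al. [2024a], whose construction we adapt in Theorem 4.4. Our $2\sqrt n$ upper bound follows the analysis of Proportional Approval Voting (PAV) by Lackner and Skowron [2020], and is included to show that Theorem 4.4 is tight. Peters et al. [2026] combine EJR+ with approximations of other efficiency objectives.

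**Techniques.** Our algorithms use voter budgets in the style of Phragmén's rule and the Method of Equal Shares (see Chandak et al. [2024]). They also use an assignment version of the conditional utilitarian rule (see Aziz et al. [2019]) and concentrators built from expanders [Tanner, 1984]. Counting the rounds saved is the viewpoint of differential approximation [Hassin and Khuller, 2001].

Estimating discord is closely related to depth-three Minimum Monotone Satisfying Assignment [Dinur and Safra, 2004; Chlamtáč et al., 2023]. Our lower bound combines the disperser idea of Umans [1999] with subsampling of dense constraint satisfaction problems [Alon et al., 2003; Barak et al., 2011; Aaronson et al., 2014]. We prove the subsampling statement we need with the conditioning method of Raghavendra and Tan [2012].

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. A *temporal election* has a set $P$ of candidates, a set $N$ of $n$ voters, and $\ell$ rounds. In round $r$, voter $i$ approves the set $s_{i,r}\subseteq P$. The election is *complete* if all these sets are nonempty. Preferences are *static* if $s_{i,r}$ does not depend on $r$.

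**Except in Remark 4.6, all elections are complete and have $\ell\ge n$.** We write
$$\ell=an+b\quad\text{with integers } a\ge1,\ 0\le b<n,\qquad\text{and}\qquad \alpha=\ell/n<2a .$$

An *outcome* $\mathbf o\in P^\ell$ selects one candidate per round, with repetitions allowed. A *suboutcome* does so in some rounds, called *fixed*; the other rounds are *open*. Round $r$ *satisfies* a group $S\subseteq N$ if some member of $S$ approves $o_r$ in that round. The number of such rounds is $\mathrm{sat}_S(\mathbf o)$, and we write $\mathrm{sat}_i$ for $\mathrm{sat}_{\{i\}}$.

A group $S$ *agrees* in round $r$ if $\bigcap_{i\in S}s_{i,r}\neq\varnothing$. Let $t(S)$ be the number of such rounds, with $t(\varnothing)=\ell$. Note that $t(U)\ge t(S)$ whenever $U\subseteq S$.

### 2.1 Proportional Representation Axioms

The *demand* of a group $S$ is $\lambda(S)=\lfloor t(S)|S|/n\rfloor$.

**Definition 2.1 (JR/PJR/EJR).** An outcome $\mathbf o$ provides

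- *JR* if $\mathrm{sat}_S(\mathbf o)\ge\min\{1,\lambda(S)\}$ for every nonempty $S\subseteq N$;
- *PJR* if $\mathrm{sat}_S(\mathbf o)\ge\lambda(S)$ for every nonempty $S\subseteq N$;
- *EJR* if $\max_{i\in S}\mathrm{sat}_i(\mathbf o)\ge\lambda(S)$ for every nonempty $S\subseteq N$.

**Definition 2.2 (EJR+).** For $\sigma\in[n]$ and $\tau\in[\ell]$, a group $S$ is *$(\sigma,\tau)$-cohesive* if there are $\tau$ rounds in each of which some $\sigma$ members of $S$ agree. An outcome provides *EJR+* if, for every such group and every round $r$ in which $S$ agrees, either some $i\in S$ has $\mathrm{sat}_i(\mathbf o)\ge\lfloor\sigma\tau/n\rfloor$, or all of $S$ approves $o_r$ in round $r$.

We have EJR+ $\Rightarrow$ EJR $\Rightarrow$ PJR $\Rightarrow$ JR [Phillips et al., 2025].

### 2.2 Welfare Maximization

The *welfare* of an outcome is $\mathrm{Util}(\mathbf o)=\sum_{i\in N}\mathrm{sat}_i(\mathbf o)$. For an axiom $\Phi$, we study the following problem of Teh [2026a].

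> **$\Phi$-MaxUtil**
>
> **Input:** A temporal election.
>
> **Task:** Among the outcomes that provide $\Phi$, find one of maximum welfare.

The optimal value is $\mathrm{OPT}_\Phi$. A *$\rho$-approximation* always returns an outcome that provides $\Phi$ and has welfare at least $\mathrm{OPT}_\Phi/\rho$.

## 3 Approximation Algorithms

We start with JR. The proof is a simple version of the strategy that we use for PJR.

**Theorem 3.1.** *JR-MaxUtil admits a polynomial-time $6$-approximation.*

The welfare of an optimal outcome has two sources. Some rounds can be charged to voters who approve their winners, and a maximum-weight assignment captures this part. The other rounds are ones that the outcome has *saved*. It is enough to save a comparable number of rounds and spend them on the most popular candidates.

Under PJR, the number of rounds that can be saved depends on exponentially many group constraints. The following quantity captures it.

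**Definition 3.2 (Discord).** The *discord* of a nonempty set $Q\subseteq N$ is
$$\psi(Q)=|Q|-\max_{S\subseteq Q}\frac{|S|\,t(S)}{\ell}=\min_{S\subseteq Q}\Big(|Q\setminus S|+|S|\Big(1-\frac{t(S)}\ell\Big)\Big).$$
For $\rho\ge1$, a *$\rho$-estimate* of $\psi(Q)$ is a number in $[\psi(Q)/\rho,\ \psi(Q)]$.

The proportional share of $Q$ is $\alpha|Q|$ rounds. Up to rounding, $\alpha\psi(Q)$ is the difference between this share and the largest demand of a subgroup. By completeness, $0\le\psi(Q)\le|Q|-1$.

**Theorem 3.3.** *Let $D$ be an even integer with $2\le D\le n/8$. Suppose that a $\rho$-estimate of $\psi(Q)$ can be computed in polynomial time for every set $Q$ of at most $D$ voters. Then PJR-MaxUtil admits a polynomial-time $O(\rho+\sqrt{n/D})$-approximation.*

Call a group *friendly* if it agrees in at least $\ell/2$ rounds. The algorithm first collects small unfriendly groups whose members can share rounds. When none are left, the remaining voters fall into clusters that rarely agree with each other. Within a cluster, every small group is friendly.

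We then serve each cluster through small groups arranged according to an expander. Every subgroup receives its full share unless it contains nearly the whole cluster, and the discord bounds the demand of those large subgroups. The construction needs only a numerical lower bound on the discord. It never has to find the groups with large demands.

**Lemma 3.4.** *For any nonempty $Q\subseteq N$, one can compute in polynomial time*

1. *a $|Q|$-estimate of $\psi(Q)$, namely $\min\{1,\psi(Q)\}$;*
2. *$\psi(Q)$ itself, if preferences are static;*
3. *a $4\Delta$-estimate of $\psi(Q)$, if $|s_{i,r}|\le\Delta$ for all $i$ and $r$.*

Applying Theorem 3.3 with $D=\Theta(n^{1/3})$ in the first case, and with $D=\Theta(n)$ in the other two, gives our main algorithmic result. (For bounded $n$, Proposition 3.6 below already gives a constant ratio.)

**Theorem 3.5.** *PJR-MaxUtil admits a polynomial-time $O(n^{1/3})$-approximation. The ratio improves to $O(1)$ for static preferences, and to $O(\Delta)$ if each voter approves at most $\Delta$ candidates per round.*

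The $\Omega(\sqrt n)$ price example of Teh [2026a] is static and has $\Delta=1$. Hence none of these three guarantees holds against the unconstrained optimum. For the stronger axioms, we record what the usual comparison with that optimum gives.

**Proposition 3.6.** *One can compute in polynomial time an EJR+ outcome whose welfare is at least a $1/(2\sqrt n)$ fraction of the unconstrained optimum.*

## 4 Computational Intractability Results

We first show that estimating discord is necessary. Let $c$ be the absolute constant fixed before Lemma A.4. For integers $k\ge3$ and $a\ge1$, a *block* is a complete election with a set $Q$ of $k$ voters and $\ell=a(k^3+k^2)$ rounds, in which every group of at most $c$ voters is friendly.

**Lemma 4.1.** *Take $k^2$ copies of a block with disjoint voter and candidate sets, and add $k^2$ voters who always approve only a new candidate $z$. The resulting election has $n=k^3+k^2$ and $\ell=an$, and*
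$$\frac{ak^4\lfloor\psi(Q)\rfloor}{16}\ \le\ \mathrm{OPT}_{\mathrm{PJR}}\ \le\ ak^4\big(\psi(Q)+4\big).$$

Since $k\approx n^{1/3}$, it suffices to show that the trivial estimate in Lemma 3.4(1) is nearly optimal. We assume the *randomized Exponential Time Hypothesis* (rETH): no bounded-error randomized algorithm decides 3SAT on formulas with $\nu$ clauses in time $2^{o(\nu)}$.

**Theorem 4.2.** *Fix an integer $a\ge1$. Under rETH, PJR-MaxUtil has no polynomial-time algorithm with ratio $n^{1/3}/\log^8n$ for all large $n$, even when $\ell=an$.*

A satisfying assignment is encoded as a small set of voters whose removal makes the block agree in every round. If the formula is unsatisfiable, then even after removing half of the voters, the rest disagree in a constant fraction of the rounds. The reduction uses a number of candidates that is superpolynomial in $n$.

The same lemma shows that the dependence on the ballot size is optimal.

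**Theorem 4.3.** *Fix an integer $a\ge1$ and a sufficiently large integer $\Delta$. It is NP-hard to approximate PJR-MaxUtil within $\Delta/100$, even when $\ell=an$ and each voter approves at most $\Delta$ candidates per round.*

We now turn to EJR and EJR+. These axioms require a group's demand to be met by a single member, and choosing these members is a new source of hardness.

**Theorem 4.4.** *Fix $\varepsilon>0$, an integer $a\ge1$, and $\Phi\in\{\mathrm{EJR},\mathrm{EJR+}\}$. It is NP-hard to approximate $\Phi$-MaxUtil within $n^{1/2-\varepsilon}$, even when $\ell=an$ and preferences are static.*

**Theorem 4.5.** *For $\Phi\in\{\mathrm{EJR},\mathrm{EJR+}\}$, it is NP-hard to approximate $\Phi$-MaxUtil within any constant, even when each voter approves exactly one candidate per round.*

**Remark 4.6.** Neither standing assumption can be dropped from Theorems 3.1 and 3.5. For $\ell=n/2$, all four problems are NP-hard to approximate within $n^{1/2-\varepsilon}$, as in the multiwinner result of Elkind et al. [2024a]; see Appendix B.4. Appending rounds with empty ballots gives the same bound for incomplete elections with $\ell\ge n$.

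## 5 Conclusion

For complete elections with at least as many rounds as voters, welfare maximization has approximability exponent $0$ under JR, $1/3$ under PJR, and $1/2$ under EJR and EJR+. Among these axioms, PJR is the strongest that permits a constant-factor approximation for static preferences or for single-choice ballots, unless $\mathrm P=\mathrm{NP}$.

Several questions remain. We do not know the best ratio for PJR when the number of candidates is polynomial in $n$, or whether Theorem 4.2 holds assuming only $\mathrm P\neq\mathrm{NP}$. The exact ratio for EJR with bounded ballots is also open. Finally, we have not optimized the constants or the running time in Theorem 3.3, and a practical rule with similar guarantees would be useful.

# Appendix

## A Omitted Proofs in Section 3

Let $v_r$ be the largest number of approvals of any candidate in round $r$. The *best* rounds are those with the largest $v_r$. For an integer $0\le x\le\ell$, let $\mathrm{top}(x)$ be the sum of the $x$ largest values $v_r$. Extend $\mathrm{top}$ by linear interpolation, and keep it constant for $x\ge\ell$. It is concave and nondecreasing with $\mathrm{top}(0)=0$, so
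$$\mathrm{top}(x+y)\le \mathrm{top}(x)+\mathrm{top}(y),\qquad \mathrm{top}(\kappa x)\le\kappa\,\mathrm{top}(x)\quad\text{for }\kappa\ge1. \tag{1}$$

To *release* a round $r$ is to select a candidate with $v_r$ approvals in it. To give voter $i$ a *private round* is to take an open round and select a candidate she approves. The *weight* of a pair $(i,r)$ is the largest number of approvals in round $r$ of a candidate in $s_{i,r}$. Rounds left open at the end of a construction are filled arbitrarily.

The algorithms for JR and PJR build several outcomes and return the best one. We write $\mathrm{ALG}$ for its welfare.

### A.1 Proof of Theorem 3.1

Every singleton has positive demand. Hence JR holds if and only if every voter is satisfied at least once.

Let $G_1$ be the maximum weight of an assignment of distinct rounds to voters, one per voter. This assignment gives a JR outcome, so $\mathrm{ALG}\ge G_1\ge\mathrm{top}(1)$.

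Next, scan the rounds, starting with all voters uncovered. In round $r$, let $g_r$ be the largest number of uncovered voters who approve a common candidate. If $g_r\ge2$, select that candidate and mark these voters as covered. Let $R_0$ be the set of such rounds, and put
$$M=|R_0|,\qquad s=\sum_{r\in R_0}(g_r-1),\qquad x=\ell-n+s .$$
Exactly $s+M$ voters become covered. We build two more JR outcomes.

- Keep the selections in $R_0$ and release the $x$ best other rounds. Use the remaining $n-s-M$ rounds as private rounds for the uncovered voters. This gives $\mathrm{ALG}\ge\mathrm{top}(M+x)-\mathrm{top}(M)$.
- Release the $\lfloor M/2\rfloor$ best rounds, and keep the selections in the remaining rounds of $R_0$. At least $\lceil M/2\rceil$ rounds are kept, and they cover disjoint sets of at least two voters each. So enough rounds remain to serve all other voters privately. This gives $\mathrm{top}(M)\le2\,\mathrm{top}(\lfloor M/2\rfloor)+\mathrm{top}(1)\le3\,\mathrm{ALG}$.

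Now take an optimal JR outcome, map each voter to a round that satisfies her, and let $J$ be the image. The rounds in $J$ contribute at most $G_1$ to the welfare. Round $r$ satisfies at most $\max\{1,g_r\}$ of the voters who were never covered, so $n-s-M\le|J|+s$. Hence $\ell-|J|\le M+2x$. By concavity,
$$\mathrm{OPT}_{\mathrm{JR}}\le G_1+\mathrm{top}(M)+2\big(\mathrm{top}(M+x)-\mathrm{top}(M)\big)\le6\,\mathrm{ALG}.\qquad\square$$

### A.2 Proof of Theorem 3.3

We first develop the tools for building PJR outcomes. They require only $n\ge4$.

#### Buying rounds

The *purchase procedure* takes a set $Y\subseteq N$ and a pool of open rounds. Balances start at zero. In each step, every voter of $Y$ receives $1/n$. Then, while some open round in the pool has a candidate whose approvers in $Y$ hold at least $1$ together, we select that candidate and charge them $1$ in total. Balances remain nonnegative multiples of $1/n$. Other rounds may be fixed between steps.

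After step $j$, the following hold.

- **(P1)** At most $j|Y|/n$ rounds have been bought.
- **(P2)** If $U\subseteq Y$ agrees in a round of the pool that is still open, then at least $\lfloor j|U|/n\rfloor$ bought rounds satisfy $U$.

For (P2), note that $U$ holds less than $1$, so it has paid more than $j|U|/n-1$. It pays only for rounds that satisfy it, and at most $1$ for each.

Suppose $f$ rounds are fixed, and we run $b$ steps for $Y$ with all other rounds as the pool. Then the number of bought rounds that satisfy a set $U\subseteq Y$ is at least
$$\lfloor j|U|/n\rfloor,\qquad\text{where } j=\min\{b,\ t(U)-f-1\}. \tag{2}$$
This is trivial if $j\le0$. Otherwise at most $f+j<t(U)$ rounds are fixed after step $j$, so (P2) applies.

Call a suboutcome *safe for* $X\subseteq N$ if it satisfies every $S\subseteq X$ in at least $a|S|\max\{1/2,\ t(S)/\ell\}$ rounds.

**Lemma A.1.** *Let $|X|\le n/4$. A suboutcome that is safe for $X$ and fixes at most $a|X|$ rounds can be extended to a PJR outcome in polynomial time.*

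*Proof.* Let $f\le a|X|$ be the number of fixed rounds. Run $b$ purchase steps for $N$, and then give $a$ private rounds to each voter outside $X$. At most $a|X|+b+a(n-|X|)=\ell$ rounds are used.

Fix $S$ and put $t=t(S)$. The original and private rounds satisfy $S$ an integer number of times, which is at least $a|S|\max\{1/2,t/\ell\}$. By (2), it suffices to show that
$$an\max\{1/2,\ t/\ell\}+\min\{b,\ t-f-1\}\ge t .$$
If the minimum is $b$, this follows from $ant/\ell+b\ge(an+b)t/\ell=t$. Otherwise it follows from $f+1\le an/4+1\le an/2$. $\square$

#### Assignments

Let $G$ be the maximum weight of an assignment of distinct rounds to voters, with at most $a$ rounds per voter.

**Lemma A.2.** *A PJR outcome of welfare at least $G/8$ can be computed in polynomial time. Moreover, $G\ge\mathrm{top}(1)$, and $\mathrm{top}(x)\le G+x\sqrt{G/a}$ for all $x\ge0$.*

*Proof.* Weights are positive and $an\le\ell$, so an optimal assignment gives each voter exactly $a$ rounds. Let $X$ consist of the $\lfloor n/4\rfloor\ge n/8$ voters with the largest total weight. In their rounds, select the candidates that attain the weights, and apply Lemma A.1.

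For the inequalities, order the rounds so that $v_1\ge\dots\ge v_\ell$. Let $j\ge1$ be the largest index with $j\le av_j$. For $r=1,\dots,j$ in turn, assign round $r$ to an approver of its most popular candidate. Some approver has spare capacity, because $r-1<av_r$. Thus $G\ge\mathrm{top}(j)$, and we are done if $j=\ell$. Otherwise $av_{j+1}\le j$, so $G\ge jv_{j+1}\ge av_{j+1}^2$. Every round $r>j$ therefore has $v_r\le\sqrt{G/a}$. $\square$

#### Templates

A *template* for $Q$ is a list of nonempty friendly subsets of $Q$, with repetitions allowed, such that every $S\subseteq Q$ intersects at least $a|S|\max\{1/2,\ t(S)/\ell\}$ of them. Its *saving* is $a|Q|$ minus the length of the list.

We will use the following observation. Disjoint sets of at most $n/8$ voters each can be grouped into at most eight *batches* of at most $n/4$ voters each. Indeed, add sets to a batch until it has at least $n/8$ voters, and then start a new batch.

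**Lemma A.3.** *Suppose we are given templates for disjoint sets of at most $n/8$ voters each, with nonnegative savings that sum to $s$. Then a PJR outcome of welfare at least $\mathrm{top}(s)/8$ can be computed in polynomial time.*

*Proof.* Choose a batch with total saving $s'\ge s/8$, and let $X$ be its set of voters. Release the $s'$ best rounds. For each set listed in a template of the batch, take an open round in which the set agrees and select a commonly approved candidate. This is possible because the sets are friendly and only $a|X|\le\ell/4$ rounds are fixed in total.

The suboutcome is safe for $X$: add the guarantees for the sets $S\cap Q$, using $t(S\cap Q)\ge t(S)$. Now apply Lemma A.1 and (1). $\square$

We use explicit expanders in the following standard form. There is a constant $c_0\ge2$ such that, for every $k$, one can construct in polynomial time a regular multigraph on $k$ vertices, of degree at most $c_0$, whose normalized adjacency matrix has norm at most $1/2$ on the vectors orthogonal to the all-ones vector. (Add loops to the expanders in [Dinur, 2007, Section 2] and take a constant power.) By the bound of Tanner [1984], the neighborhood of every vertex set $A$ satisfies
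$$|\Gamma(A)|\ge\frac{4|A|}{1+3|A|/k}. \tag{3}$$
Set $c=2c_0$.

**Lemma A.4.** *Suppose every subset of $Q$ of size at most $c$ is friendly. Given an integer $u$ with $1\le u\le a\psi(Q)$, one can construct in polynomial time a template for $Q$ with saving $\lceil u/2\rceil$.*

*Proof.* Put $k=a|Q|$ and $s=\lceil u/2\rceil$. Since $\psi(Q)\le|Q|-1$, we have $2s\le u+1\le k$.

Take the expander on $k$ vertices, and let each voter of $Q$ own $a$ of them. For each vertex, list the set of voters who own one of its neighbors. Then choose $s$ disjoint pairs of list entries and replace each pair by its union. The list now has $k-s$ sets. Each has size at most $c$, and so is friendly.

Fix $S\subseteq Q$ and let $A$ be the set of vertices it owns, so $|A|=a|S|$. The number $\mu$ of listed sets that $S$ intersects satisfies
$$\mu\ge\max\{|\Gamma(A)|/2,\ |\Gamma(A)|-s\}.$$
By (3), $|\Gamma(A)|\ge|A|$, so $\mu\ge|A|/2$. It remains to prove $\mu\ge|A|\,t(S)/\ell$.

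If $|A|\le k/3$, then (3) gives $|\Gamma(A)|\ge2|A|$, so $\mu\ge|A|$. Otherwise put $g=k-|A|=a|Q\setminus S|$. Now (3) gives $|\Gamma(A)|\ge|A|+g/2$, so by integrality
$$|A|-\mu\le\Big\lfloor\frac{u+1-g}2\Big\rfloor\le\max\{0,\ u-g\}.$$
By the definition of discord, $u-g\le a\big(\psi(Q)-|Q\setminus S|\big)\le|A|\big(1-t(S)/\ell\big)$, as required. $\square$

#### The algorithm

By Proposition 3.6, we may assume $n\ge8c$. The algorithm returns the best among the outcome of Lemma A.2 and the outcomes built in Steps 1–5 below. All steps take polynomial time.

For the analysis, call a quantity $x$ *realized* if $\mathrm{top}(x)=O(\mathrm{ALG})$. By Lemma A.2, $1$ is realized. By (1), constant multiples and sums of a constant number of realized quantities are realized.

**Step 1: Unfriendly pairs.** Greedily choose a maximal collection of triples $(r,i,j)$ such that

- the pair $\{i,j\}$ is not friendly, but agrees in round $r$;
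- no round appears twice;
- each voter appears in at most $a$ triples.

Let $R_0$ be the set of rounds used and $M=|R_0|$. Let $H_1$ be the set of voters who appear in exactly $a$ triples. Then $M\le an/2$ and $a|H_1|\le2M$.

Split $N$ into $16$ classes of at most $n/8$ voters each. Some union $X$ of two classes contains both voters of $M'\ge M/120$ triples. Release the $\lfloor M'/2\rfloor$ best rounds. At least $\lceil M'/2\rceil$ of these triples still have an open round; in each such round, select a candidate that both voters approve. Add private rounds until each voter in $X$ has exactly $a$ shared or private rounds. At most $a|X|$ rounds are now fixed.

This suboutcome is safe for $X$. If $S\subseteq X$ contains both voters of a triple, then $t(S)<\ell/2$, and $S$ is satisfied at least $a|S|/2$ times. Otherwise $S$ is satisfied at least $a|S|$ times. By Lemma A.1, $\lfloor M'/2\rfloor$ is realized. Hence **$M$ and $a|H_1|$ are realized.**

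**Step 2: Small unfriendly groups.** The *friendship graph* joins two voters if they form a friendly pair. Choose a maximal family of disjoint sets $U$ that have at most $c$ voters, are connected in this graph, and are not friendly. Let $H_2$ be their union.

For each such $U$, list every edge of a spanning tree $a$ times. A proper subset $S$ meets at least $|S|$ tree edges, as one sees by rooting the tree outside $S$. The unfriendly set $U$ itself meets $|U|-1\ge|U|/2$ edges. So the list is a template with saving $a$. By Lemma A.3, $a|H_2|/c$ is realized. Putting $H=H_1\cup H_2$, we conclude that **$a|H|$ is realized.**

Call the connected components of the friendship graph on $N\setminus H$ *clusters*. They have two properties.

- **(C1)** Every set of at most $c$ voters from one cluster is friendly.
- **(C2)** A group $S$ that meets two clusters agrees only in rounds of $R_0$. In particular, $t(S)\le M\le an/2$.

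For (C1), maximality in Step 2 implies that every connected set of at most $c$ voters outside $H$ is friendly. Applied to paths on three vertices, this shows that clusters are cliques. Hence all their subsets are connected.

For (C2), two voters in different clusters form an unfriendly pair, and neither is in $H_1$. If they agreed in a round outside $R_0$, we could add a triple in Step 1.

**Step 3: Discord.** A cluster is *small* if it has at most $D$ voters, and *large* otherwise. Let $L$ be the number of voters in large clusters. Cut each large cluster into *pieces* with between $D/2$ and $D$ voters, and treat each small cluster as one piece.

By Lemma 3.4(1), we can recognize the pieces with $\psi(Q)\ge1$. Let $\Psi$ be the sum of their discords. For each of them, let $\tilde\psi$ be the maximum of $1$ and a $\rho$-estimate of $\psi(Q)$. By (C1), Lemma A.4 applies with $u=\lfloor a\tilde\psi\rfloor$, and gives a saving of at least $a\psi(Q)/(4\rho)$. Lemma A.3 and (1) yield
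$$\mathrm{top}(a\Psi)=O(\rho)\cdot\mathrm{ALG}. \tag{4}$$

Now consider the pieces of large clusters. Those with $\psi(Q)\ge|Q|/2$ are not singletons, so they have discord at least $1$. They therefore contain at most $2\Psi$ voters in total.

Let $h$ be the number of voters in the other pieces of large clusters. Each such piece contains a set $S$ with $|S|t(S)/\ell>|Q|/2$. This set is friendly and has more than $|Q|/2\ge D/4$ members. We can thus greedily assign $\lceil ah/2\rceil\le\lceil\ell/2\rceil$ distinct rounds to members of these sets, at most $a$ per voter, always using a round in which the voter's set agrees. Hence $G\ge ahD/8$, and Lemma A.2 gives
$$\mathrm{top}(ah)\le G+\sqrt{h\cdot ah\cdot G}\le\big(1+\sqrt{8n/D}\big)G .$$
Since $L\le2\Psi+h$, we obtain
$$\mathrm{top}(aL)=O\big(\rho+\sqrt{n/D}\big)\cdot\mathrm{ALG}. \tag{5}$$

**Step 4: Clusters with little discord.** A *party* is a small cluster $K$ with $\psi(K)<1$. This condition is equivalent to $|K|t(K)>(|K|-1)\ell$. It follows that $K$ is friendly, that $\lambda(K)\ge a|K|/2$, and that $\lambda(U)\le\lambda(K)$ for all $U\subseteq K$. (For $|K|=1$, use $t(K)=\ell$.) Put
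$$\Xi=\sum_{\text{parties }K}\big(\alpha|K|-\lambda(K)\big).$$

Choose a batch of parties that contributes $\xi\ge\Xi/8$ to this sum, and let $X$ be its set of voters. Put $s=\lfloor\xi\rfloor-|H|$. If $s\le0$, then $\Xi\le8(|H|+1)$ is realized. Otherwise, build an outcome as follows.

1. Release the $s$ best rounds.
2. Give each party $K$ in the batch $\lambda(K)$ rounds in which it agrees, selecting a commonly approved candidate. This is possible because parties are friendly and only $f\le\alpha|X|-|H|\le\ell/4$ rounds are fixed by the end of this stage.
3. Run $b$ purchase steps for $Y=N\setminus(X\cup H)$.
4. Give $a$ private rounds to each voter in $Y$, and $a+1$ to each voter in $H$.

The number of rounds used is at most $f+\alpha|Y|+(\alpha+1)|H|\le\ell$.

To verify PJR, fix $S$ and put $t=t(S)$. Every group is satisfied at least $a|S|/2$ times, which is enough by (C2) if $S$ meets two clusters. Otherwise $U=S\setminus H$ lies in one party of the batch or in $Y$.

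In the first case, the rounds of that party satisfy $U$ at least $\lambda(U)$ times. In the second case, the private rounds of $U$ and the bought rounds do so, by (2) and $f+1\le an$. In both cases, $\lambda(U)\ge\lfloor t|U|/n\rfloor$. The private rounds of $S\cap H$ add the integer $(a+1)|S\cap H|\ge t|S\cap H|/n$. The total is at least $\lambda(S)$.

Thus $s$ is realized, and so **$\Xi$ is realized.**

**Step 5: Rounds shared by many clusters.** We distribute *credits*, and call a voter *full* once she has $a$ of them. Scan the rounds of $R_0$. In round $r$, let $p_r$ be a candidate that maximizes the number of clusters containing an approver who is not full, and let $g_r$ be this number. In each of these clusters, give one such approver a credit from $r$. Put $F=\sum_{r\in R_0}g_r$.

Let $X$ consist of the $\lfloor n/4\rfloor$ voters with the most credits. They hold at least $F/8$ credits. The *value* of a round in $R_0$ is the number of its credits held by $X$.

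Start with all rounds open, and run $M$ purchase steps for $X$ with pool $R_0$. Before each odd-numbered step, take an open round $r\in R_0$ of maximum value and select $p_r$ in it. Call this round and its credits *kept*. Before the $i$-th such choice, at most $(i-1)+(2i-2)/4\le2i-2$ rounds are fixed. So the $i$-th kept round has at least the $(2i-1)$-th largest value. Hence $X$ holds $F'\ge F/16$ kept credits.

If $F'\le M$, then $F$ is realized by Step 1. Otherwise, continue as follows.

1. Fix the rest of $R_0$ arbitrarily, and release the $F'-M$ best rounds outside $R_0$. Now $f=F'\le an/4$ rounds are fixed.
2. Start a new purchase procedure and run $b$ steps for $N$.
3. Give each voter outside $X$ exactly $a$ private rounds. A voter in $X$ with $y$ kept credits gets $a-y$ private rounds.

At most $F'+b+(an-F')=\ell$ rounds are used.

To verify PJR, fix $S$ and put $t=t(S)$. Suppose first that $S$ meets at most one cluster. Then the credits of its members come from distinct rounds, so the kept and private rounds satisfy $S$ at least $a|S|$ times. Adding (2), and using $f+1\le an$, gives at least $\lambda(S)$.

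Suppose instead that $S$ meets two clusters. By (C2), its $t\le M$ rounds of agreement all lie in $R_0$. We claim that the rounds bought in the first procedure satisfy $S\cap X$ at least $\lfloor t|S\cap X|/n\rfloor$ times. For $t\le3$ this number is zero. For $t\ge4$, at most $(t+1)/2+t/4<t$ rounds are fixed after step $t$, so (P2) applies. The private rounds of $S\setminus X$ add the integer $a|S\setminus X|\ge t|S\setminus X|/n$. The total is again at least $\lambda(S)$.

The released rounds contribute at least $\mathrm{top}(F')-\mathrm{top}(M)$. Since $M$ is realized, **$F$ is realized.**

#### Bounding the optimum

Let $\mathbf o$ be an optimal PJR outcome. For each small cluster $K$, choose $S_K\subseteq K$ that maximizes $|S_K|\,t(S_K)$, and put $\lambda_K=\lambda(S_K)$.

We can assign $\lambda_K$ distinct rounds to members of $S_K$, at most $2a$ per voter, so that each round satisfies the voter who receives it. Indeed, by max-flow min-cut, the largest such assignment has size
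$$\min_{U\subseteq S_K}\big(2a|S_K\setminus U|+\mathrm{sat}_U(\mathbf o)\big).$$
PJR gives $\mathrm{sat}_U(\mathbf o)\ge\lfloor t(S_K)|U|/n\rfloor$. The first term is an integer that is at least $t(S_K)|S_K\setminus U|/n$. So the minimum is at least $\lambda_K$.

Make such an assignment for each small cluster separately. We count the assigned pairs $(i,r)$ with $r\in R_0$.

- At most $F/a$ voters are full at the end of the scan in Step 5. They account for at most $2F$ pairs.
- The other voters who receive a given round $r$ lie in distinct clusters, approve $o_r$, and were not full when $r$ was scanned. There are at most $g_r$ of them.

So there are at most $3F$ such pairs. By (C2), a round outside $R_0$ is assigned within at most one cluster. Hence at least $\sum_K\lambda_K-3F$ distinct rounds outside $R_0$ are assigned. They contribute at most $2G$ to the welfare of $\mathbf o$, because their assignment splits into two assignments with at most $a$ rounds per voter.

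The number of other rounds is at most
$$\ell-\sum_K\lambda_K+3F=\alpha|H|+\alpha L+\sum_K\big(\alpha|K|-\lambda_K\big)+3F,$$
where the sums range over the small clusters. Parties contribute at most $\Xi$ to the last sum. Every other small cluster has $\psi(K)\ge1$ and contributes at most $\alpha\psi(K)+1\le3a\psi(K)$. Therefore
$$\mathrm{OPT}_{\mathrm{PJR}}\le2G+\mathrm{top}\big(2a|H|+2aL+3a\Psi+\Xi+3F\big).$$
We have $G\le8\,\mathrm{ALG}$, and $a|H|$, $\Xi$ and $F$ are realized. By (1), (4) and (5), the right-hand side is $O(\rho+\sqrt{n/D})\cdot\mathrm{ALG}$. $\square$

### A.3 Proof of Lemma 3.4

Put $k=|Q|$.

(1) Every proper subset contributes at least $1$ to the minimum in Definition 3.2. Hence $\min\{1,\psi(Q)\}=\min\{1,\ k(1-t(Q)/\ell)\}$. This is a $k$-estimate, because $\psi(Q)\le k$.

(2) Under static preferences, $t(S)\in\{0,\ell\}$. So $\psi(Q)$ is $k$ minus the largest number of members of $Q$ who approve one candidate.

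(3) Let $P_r$ be the set of candidates approved by more than $k/2$ members of $Q$ in round $r$. Then $|P_r|\le2\Delta-1$. Let $V$ be the value of the following linear program in nonnegative variables:
$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in Q}x_i+\frac k\ell\sum_{r\in[\ell]}z_r\\
\text{subject to}\quad& z_r+\sum_{p\in P_r}y_{r,p}\ge1&&\text{for } r\in[\ell],\\
& y_{r,p}\le x_i&&\text{for } r\in[\ell],\ i\in Q,\ p\in P_r\setminus s_{i,r}.
\end{aligned}
$$

We first show $V\le2\psi(Q)$. Let $S$ attain the minimum in Definition 3.2. If $|S|\le k/2$, setting every $z_r=1$ gives $V\le k\le2\psi(Q)$. Otherwise, any candidate approved by all of $S$ in round $r$ lies in $P_r$. Let $x$ indicate $Q\setminus S$, let $z$ indicate the rounds in which $S$ does not agree, and let $y$ indicate one common candidate in each other round. This solution costs $|Q\setminus S|+k(1-t(S)/\ell)\le2\psi(Q)$.

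Conversely, take an optimal solution and put $S=\{i:x_i<1/(2\Delta)\}$. If $z_r<1/(2\Delta)$, then some $y_{r,p}\ge1/(2\Delta)$, and all of $S$ approves $p$ in round $r$. Thus
$$\psi(Q)\le|Q\setminus S|+k\big(1-t(S)/\ell\big)\le2\Delta V .$$
So $V/2$ is a $4\Delta$-estimate. $\square$

### A.4 Proof of Proposition 3.6

The PAV score of $\mathbf o$ is $\sum_i\sum_{j=1}^{\mathrm{sat}_i(\mathbf o)}1/j$. Local search finds in polynomial time an outcome $\mathbf o$ whose score cannot be increased by more than $1/(2\ell^2)$ by changing one round. Every such outcome provides EJR+ [Phillips et al., 2025, Theorem 3.9].

Put $u_i=\mathrm{sat}_i(\mathbf o)$ and $W=\sum_iu_i$. Every winner has an approver, since otherwise a change would gain at least $1/\ell$. So $W\ge\ell\ge n$.

Let $\mathbf o^*$ be an unconstrained optimum, with satisfactions $u_i^*$. Comparing $o_r$ with $o_r^*$ gives
$$\sum_{i:\,o_r^*\in s_{i,r}}\frac1{u_i+1}\le\sum_{i:\,o_r\in s_{i,r}}\frac1{u_i}+\frac1{2\ell^2}.$$
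Summing over $r$ yields $\sum_iu_i^*/(u_i+1)\le2n$. By Cauchy–Schwarz and $u_i^*\le\ell$,
$$\mathrm{Util}(\mathbf o^*)^2\le2n\sum_iu_i^*(u_i+1)\le2n\ell(W+n)\le4nW^2.\qquad\square$$

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 4.1

Write $\psi=\psi(Q)$. Each copy of the block contains a group with demand greater than $a(k-\psi)-1$, and only candidates of that copy can satisfy it. So a PJR outcome selects $z$ at most $ak^2+k^2(a\psi+1)$ times. Every other round contributes at most $k$. Thus
$$\mathrm{OPT}_{\mathrm{PJR}}\le k\ell+k^4(a+a\psi+1)\le ak^4(\psi+4).$$

The lower bound is trivial if $\psi<1$. Otherwise apply Lemma A.4 to each copy with $u=a\lfloor\psi\rfloor$. The total saving is at least $ak^2\lfloor\psi\rfloor/2$. Since $k\le n/8$ and $v_r=k^2$ in every round, Lemma A.3 gives the claim. $\square$

### B.2 Proof of Theorem 4.2

We first prove a subsampling lemma. A *label system* is a finite set of labels, each with a color in $[h]$, in which every color occurs. Some pairs of labels with different colors are declared *incompatible*, and all other pairs are compatible. For $0<\eta<1$, the system is *$\eta$-far* if every choice of one label per color contains at least $\eta h^2$ ordered incompatible pairs.

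A set $\Lambda$ of labels *passes* a tuple in $[h]^q$ if the tuple is the color sequence of some sequence of pairwise compatible labels from $\Lambda$. Labels may repeat in this sequence.

**Lemma B.1.** *Let $L\ge2$, $q_0=\lceil16\eta^{-2}\ln L\rceil$ and $q=q_0+q_0^2$. In an $\eta$-far label system, every set $\Lambda$ of at most $L$ labels passes fewer than half of the tuples in $[h]^q$.*

*Proof.* Suppose that $\Lambda$ passes at least half of the tuples, and fix a witnessing label sequence for each of them. Draw a passed tuple uniformly, and permute its witness uniformly at random. This gives an exchangeable sequence $X_1,\dots,X_q$ of pairwise compatible labels from $\Lambda$. Its colors $C_1,\dots,C_q$ are uniform on the passed tuples, because that set is closed under permutations.

Let $\mathrm H$ and $\mathrm I$ denote entropy and mutual information, with natural logarithms. Put $\delta=\eta^2/16$. By exchangeability,
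$$\mathrm I(X_{i+1};X_{i+2}\mid X_{\le i})=\mathrm H(X_{i+1}\mid X_{\le i})-\mathrm H(X_{i+2}\mid X_{\le i+1}).$$
The sum over $0\le i<q_0$ telescopes to at most $\ln L$. Fix $i<q_0$ for which this mutual information is at most $\delta$.

By subadditivity and exchangeability,
$$q\ln h-\ln2\le \mathrm H(C_1,\dots,C_q)\le i\ln L+(q-i)\,\mathrm H(C_{i+1}\mid X_{\le i}).$$
Hence $\ln h-\mathrm H(C_{i+1}\mid X_{\le i})\le(i+1)\ln L/(q-i)\le\ln L/q_0\le\delta$.

We can therefore condition on a value of $X_{\le i}$ for which the mutual information and the entropy deficit of $C_{i+1}$ sum to at most $2\delta$. Let $\pi$ be the resulting common distribution of $X_{i+1}$ and $X_{i+2}$. By Pinsker's inequality, their joint distribution is within total variation distance $\sqrt\delta=\eta/4$ of $\pi\otimes\pi$. Likewise, the color distribution of $\pi$ is within $\eta/4$ of uniform.

Let $\pi'$ draw a uniform color, and then a label from $\pi$ conditioned on that color. If the color has probability zero, use any fixed label of that color. Then $\pi'$ is within $\eta/4$ of $\pi$. Since $X_{i+1}$ and $X_{i+2}$ are always compatible, two independent draws from $\pi'$ are incompatible with probability at most $3\eta/4$.

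Now choose one label per color independently from these conditional distributions. The expected number of ordered incompatible pairs is at most $3\eta h^2/4$, a contradiction. $\square$

**From a formula to a label system.** We use the quasi-linear PCP theorem of Dinur [2007] in its bounded-degree form. It maps a 3SAT formula with $\nu$ clauses, in polynomial time, to a graph with a binary constraint on each edge. The graph has bounded degree, a constant alphabet, no loops or isolated vertices, and $\mu$ edges, where $\nu\le\mu\le\nu\,\mathrm{polylog}\,\nu$. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment violates $\Omega(\mu)$ of them.

Color the vertices independently and uniformly with $h=\lceil\nu^{1/3}\rceil$ colors. The edges split into $O(1)$ matchings, so Chernoff bounds and a union bound give the following with probability $1-o(1)$:

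- each color has $O(\mu/h)$ vertices;
- each pair of colors, equal or not, is joined by $O(\mu/h^2)$ edges.

The reduction aborts if either property fails.

A label is a color together with an assignment to the vertices of that color. Two labels of different colors are incompatible if together they violate an edge between these colors. There are at most $2^w$ labels, for an integer $w\le\nu^{2/3}\,\mathrm{polylog}\,\nu$.

If the formula is satisfiable, there are pairwise compatible labels, one of each color. If it is not, the system is $\eta$-far for an absolute constant $\eta>0$ and all large $\nu$. This is because only $O(\mu/h)$ edges are monochromatic, and each pair of distinct colors accounts for $O(\mu/h^2)$ violations.

**From the label system to a block.** Let $Q$ be a set of $k=2^{\lceil\nu^{1/7}\rceil}$ voters, and put $\ell=a(k^3+k^2)$. Let $q=O(\nu^{2/7})$ be given by Lemma B.1 with $L=2k$.

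For each label $x$, independently form a set $B_x\subseteq Q$ from $w+1$ independent uniform draws. For $T\subseteq Q$, put $\Lambda_T=\{x:B_x\subseteq T\}$. If $|T|\le k/2$, then
$$\Pr\big[|\Lambda_T|\ge2k\big]\le(2^w)^{2k}\cdot2^{-2k(w+1)}=2^{-2k}.$$
So, with probability at least $1-2^{-k}$,
$$|\Lambda_T|<2k\quad\text{for every } T\subseteq Q \text{ with } |T|\le k/2. \tag{6}$$

For each round, draw a tuple from $[h]^q$ uniformly and independently. For every sequence $x_1,\dots,x_q$ of pairwise compatible labels with these colors, create a candidate. It is approved in this round by exactly $Q\setminus(B_{x_1}\cup\dots\cup B_{x_q})$, and by nobody in other rounds. Also, for each nonempty set of at most $c$ voters, create a candidate approved by exactly that set in every round.

This is a block. It can be built in time $2^{O(wq)}\mathrm{poly}(k)=2^{o(\nu)}$, since $wq\le\nu^{20/21}\,\mathrm{polylog}\,\nu$.

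**Satisfiable formulas.** Take pairwise compatible labels, one per color, and let $T$ be the union of their sets $B_x$. Then $Q\setminus T$ agrees in every round. So
$$\psi(Q)\le|T|\le h(w+1)\le\nu\,\mathrm{polylog}\,\nu=o(\log^8k).$$

**Unsatisfiable formulas.** Assume (6), and fix $S\subseteq Q$ with $|S|\ge k/2>c$. The set $S$ agrees in a round only if $\Lambda_{Q\setminus S}$ passes the tuple of that round. By Lemma B.1, this has probability less than $1/2$, independently across rounds. Hoeffding's inequality gives $\Pr[t(S)>3\ell/4]\le e^{-\ell/8}$.

Since $\ell\ge k^3$, a union bound shows that, with probability $1-o(1)$, all such sets have $t(S)\le3\ell/4$. Smaller sets have $|S|t(S)/\ell<k/2$. Hence $\psi(Q)\ge k/4$.

**Conclusion.** Apply Lemma 4.1, so that $n=k^3+k^2$. If the formula is satisfiable, every PJR outcome has welfare $o(ak^4\log^8n)$. If it is not, then with high probability an $n^{1/3}/\log^8n$-approximation returns welfare $\Omega(ak^4\log^8n)$. A polynomial-time algorithm with this ratio would therefore decide 3SAT with bounded error in time $2^{o(\nu)}$. $\square$

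### B.3 Proof of Theorem 4.3

For fixed $\Delta\ge3$ and $\varepsilon>0$, it is NP-hard to approximate the minimum vertex cover size $\tau\ge1$ of a $\Delta$-uniform hypergraph $(V,A)$ within $\Delta-1-\varepsilon$ [Dinur et al., 2005]. Assume $\Delta>\max\{c,10\}$.

Let $Q$ consist of $V$ and enough additional voters to make $k=|V||A|$. Divide the $\ell=a(k^3+k^2)$ rounds equally among the edges. In a round of edge $e$, there is one candidate for each $v\in e$, approved by exactly $Q\setminus\{v\}$. Ballots are nonempty and have size at most $\Delta$. A group agrees in this round if and only if it omits a vertex of $e$. In particular, groups of at most $c$ voters always agree, so we have a block.

We claim that $\psi(Q)=\tau$. Consider the term of $S=Q\setminus T$ in the minimum of Definition 3.2. If $T$ meets every edge, the term equals $|T|$. Otherwise it is at least $|T|+(k-|T|)/|A|\ge|V|\ge\tau$. This proves the claim.

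By Lemma 4.1, $ak^4\tau/16\le\mathrm{OPT}_{\mathrm{PJR}}\le5ak^4\tau$. A $\Delta/100$-approximation would thus determine $\tau$ within a factor of $0.8\Delta<\Delta-2$. $\square$

### B.4 Proof of Theorem 4.4

In this proof and the next, we use a sufficient condition for EJR+ when $\ell=an$:
$$\text{every nonempty group } S \text{ that agrees in some round has a member } i \text{ with } \mathrm{sat}_i(\mathbf o)\ge a|S|. \tag{7}$$
It is sufficient because $\sigma\le|S|$ and $\tau\le\ell$ in Definition 2.2.

Fix $0<\delta<\min\{\varepsilon,1/2\}$. Given a graph with $\nu$ vertices and independence number $\iota$, it is NP-hard to distinguish $\iota\ge\nu^{1-\delta}$ from $\iota\le\nu^\delta$ [Zuckerman, 2007].

For each vertex $v$, add a vertex $v'$ adjacent to all other vertices, old and new. This does not change $\iota$. The $2\nu$ vertices are voters, and each edge is a candidate approved by its two endpoints. Add $g=\lceil\sqrt\nu\rceil$ voters who approve only a new candidate $z$. Put $n=2\nu+g$ and $\ell=an$.

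In an EJR outcome, every vertex has satisfaction at least $a$, and the vertices with satisfaction below $2a$ form an independent set. So edges are selected at least $2a\nu-a\iota/2$ times. The welfare is at most
$$2\ell+g(ag+a\iota/2)=O\big(a(\nu+\iota\sqrt\nu)\big).$$

Conversely, take an independent set $I$ of original vertices whose size is even and at least $\iota-1$, and split it into pairs. Select the edge $vv'$ exactly $a$ times if $v\in I$, and $2a$ times otherwise. For each pair $\{u,v\}$ of $I$, select $u'v'$ exactly $a$ times. Select $z$ in the remaining $ag+a|I|/2$ rounds. Vertices in $I$ have satisfaction $a$, and all other vertices have satisfaction $2a$. So (7) holds, and the welfare is at least $ag(\iota-1)/2$.

For both axioms, the optimum is thus $\Omega(a\nu^{3/2-\delta})$ in one case and $O(a\nu)$ in the other. The gap exceeds $n^{1/2-\varepsilon}$ for large $\nu$. $\square$

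For Remark 4.6, round $g$ up to an even number and take $\ell=n/2$. Under JR, the unsatisfied vertices form an independent set, so $z$ is selected at most $(g+\iota)/2$ times. Conversely, select $vv'$ once for each original vertex $v\notin I$, select $u'v'$ once for each pair of $I$, and select $z$ in the remaining $(g+|I|)/2$ rounds. Every agreeing group $S$ then has a member with satisfaction at least $\lfloor|S|/2\rfloor$, so the outcome provides EJR+. This gives the same gap for all four axioms.

### B.5 Proof of Theorem 4.5

We use the hardness of Label Cover [Raz, 1998; Feige, 1998] in the following form. For every $\varepsilon>0$, there are integers $d\ge3$ and $a\ge1/\varepsilon$ for which the problem below is NP-hard. We are given an $a$-regular bipartite multigraph $(V,A)$, with at most $d$ *allowed* pairs from $[d]^2$ on each edge. We must distinguish whether some labeling $V\to[d]$ gives every edge an allowed pair, or every labeling does so for at most $\varepsilon|A|$ edges. (The usual biregular projection games take this form after copying vertices and edges.) We may assume that $|V|$ is large compared with $a$ and $d$.

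For each $v\in V$, create a group $Q_v=\{v\}\times[d]$ of voters and a candidate $p_v$. Add $g=\lceil\sqrt{|V|}\rceil$ voters who always approve only $z$. Put $n=d|V|+g$ and $\ell=an$.

For each edge $uv$ and each of its allowed pairs $(x,y)$, set aside one *special* round. There are enough rounds, because $d|A|=ad|V|/2\le\ell$. In this round, the voters $(u,x)$ and $(v,y)$ approve only a new *special* candidate. In all other cases, a member of $Q_v$ approves only $p_v$. Each $Q_v$ fails to agree in at most $ad$ rounds, so $\lambda(Q_v)\ge ad-1$ once $n\ge ad^2$.

Suppose a labeling $\varphi$ satisfies every edge. For each edge, select the special candidate of the pair given by $\varphi$ in its round. Then select each $p_v$ in $a(d-1)$ open rounds in which $Q_v$ agrees. This is possible greedily, because at least $ag+|A|>ad$ rounds remain open throughout. Select $z$ in the remaining $ag+|A|$ rounds.

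Voter $(v,\varphi(v))$ has satisfaction $ad$, and the other members of $Q_v$ have satisfaction $a(d-1)\ge2a$. A group that agrees in some round is a subset of some $Q_v$, a pair approving a special candidate, or a set of supporters of $z$. Hence (7) holds. The welfare is at least $g|A|$.

Now suppose every labeling satisfies at most $\varepsilon|A|$ edges, and take any EJR outcome. For each $v$, choose a voter $(v,\varphi(v))$ with satisfaction at least $ad-1$. A round satisfies at most one chosen voter, unless it is the special round of a pair given by $\varphi$. There are at most $\varepsilon|A|$ such rounds, and each satisfies at most two chosen voters. So at least $|V|(ad-1)-\varepsilon|A|$ rounds do not select $z$. Since $|V|=2|A|/a\le2\varepsilon|A|$, the welfare is at most
$$d\ell+g\big(ag+|V|+\varepsilon|A|\big)\le\big(3\varepsilon+o(1)\big)\,g|A| .$$
As $\varepsilon$ is arbitrary, no constant ratio is possible for EJR or EJR+ unless $\mathrm P=\mathrm{NP}$. $\square$
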